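# On the Limits of Gibbs Sampling for Private Euclidean Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the guarantees that Ganesh, Thakurta and Upadhyay obtain from Langevin diffusion for differentially private empirical risk minimization can be improved without changing the primitive. We study algorithms that access $n$ records through adaptively chosen Gibbs samples, each private on its own, with scores linear in the loss and $\varepsilon\le1$.

For Lipschitz non-convex losses, on any convex set whose packing number at constant scale exceeds a fixed polynomial in $\varepsilon n$, splitting the privacy budget among any number of samples is no better than drawing one, up to constants. On a product of two balls this forces excess risk $\Omega((\varepsilon n)^{-1/2})$, although another $\varepsilon$-DP algorithm attains $\widetilde O(1/(\varepsilon n))$. Under pure DP with small enough $\varepsilon$, the lower bound holds for arbitrary additive scores.

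For strongly convex losses in dimension $p\ll\varepsilon n$, the optimal $\varepsilon$-DP risk with $k$ rounds of sampling is $\Theta((p/\varepsilon n)^{2-2^{1-k}})$. Thus the $\log\log$ rounds of the iterated exponential mechanism are necessary in this model.

## 1 Introduction

A long line of work has determined the rates for differentially private empirical risk minimization (DP-ERM) with convex losses (Chaudhuri et al., 2011; Bassily et al., 2014; Asi et al., 2021; Gopi et al., 2022). Ganesh, Thakurta and Upadhyay (2022), henceforth GTU, recover these rates up to logarithms from one primitive: Langevin diffusion (LD) and its stationary Gibbs distribution.

Two features of their results look like slack. First, their non-convex bound $O(\frac{p}{\varepsilon n}\log\frac{\varepsilon n}{p})$ uses a single sample, and one might expect annealing or localization to remove the logarithm. Second, their $\varepsilon$-DP algorithm for strongly convex losses runs the sampler about $\log\log(\varepsilon n/p)$ times in sequence. We show that both features belong to the primitive, through the following contributions.

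1. We determine the optimal non-convex risk of adaptive Gibbs sampling on every convex set with a large enough packing number. A single sample attains it.
2. We construct a constraint set on which this risk is quadratically worse, up to logarithms, than that of a simple $\varepsilon$-DP algorithm.
3. For strongly convex losses and scores linear in the loss, we determine the optimal risk for every number of rounds, under $\varepsilon$-DP and under $(\varepsilon,\delta)$-DP with small $\delta$.

**Problem description:** A data set is $D=(d_1,\dots,d_n)\in\tau^n$, and neighbors differ in one record. The loss $\ell:\mathcal C\times\tau\to\mathbb R$ and the compact convex set $\mathcal C\subset\mathbb R^p$ are public. Write $\mathcal L(\theta;D)=\frac1n\sum_i\ell(\theta;d_i)$. The *risk* of an algorithm is the supremum over $D$ of $\mathbb E\,\mathcal L(\theta^{\sf priv};D)-\min_{\mathcal C}\mathcal L(\cdot;D)$.

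Throughout, $\varepsilon\le1$, $N:=\varepsilon n\ge1$, and losses are 1-Lipschitz. In the non-convex case, $\mathcal C$ has diameter at most 1. In the strongly convex case, the modulus is 1; for parameters $L$ and $m$, multiply the risk by $L^2/m$.

> **Gibbs call.** A call specifies a measure $\nu$ and an additive score $s$, and returns one sample from
> $$P_D(dy)\propto\exp\Big(\sum_{i=1}^n s(y;d_i)\Big)\nu(dy).$$
> It is *linear* if, for each $y$, $s(y;d)$ is a linear functional of the function $\ell(\cdot;d)$.
>
> **Gibbs protocol.** A protocol makes a bounded number of calls and outputs a point of $\mathcal C$. Its choices depend only on earlier answers and internal randomness. The privacy of each call is measured with its $(\nu,s)$ fixed.

The stationary law of LD is a linear call, for any temperature, constraint set and regularizer. So is a step of noisy gradient descent: take $\nu=\mathcal N(0,\sigma^2\mathbb I)$ and $s(y;d)=\langle y,\nabla\ell(\theta;d)\rangle/(n\sigma^2)$. General calls also allow clipped and surrogate losses. A batch of independent calls is itself a call, so counting calls means counting rounds.

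### 1.1 Our Results and Techniques: Conceptual Contributions

**Gibbs sampling is not universal without convexity:** Every pure-DP algorithm is an exponential mechanism for some score (McSherry & Talwar, 2007). The scores supplied by LD, however, are sums over records. We show that this restriction can cost a polynomial factor in optimization, even with exact sampling and unlimited computation between calls. The algorithm that does better scores a region by the *minimum* of the empirical loss over it.

**Pure DP requires adaptivity:** For strongly convex losses, one Gibbs sample is optimal under approximate DP with moderate $\delta$ (Gopi et al., 2022). With linear calls and $p\ll\log(1/\delta)\le N$, we show that the optimal rate needs $\log\log(\log(1/\delta)/p)$ rounds, provided $\delta\le\varepsilon^2$. At $\delta=0$ it needs $\log\log(N/p)$ rounds.

| Losses | GTU upper bound | Optimal risk with linear calls of total budget $\varepsilon$ |
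|---|---|---|
| Non-convex, ball, $\log N\ll p\le N/2$ | $\frac pN\log\frac Np$ | $\frac pN\log\frac Np$, any number of calls |
| Non-convex, set of Theorem 1.2 | $N^{-1/2}\log N$ | $N^{-1/2}$, any number of calls |
| Strongly convex, $p\ll N$ | $\frac{p^2+p\log n}{N^2}$, about $\log\log\frac Np$ calls | $(p/N)^{2-2^{1-k}}$, $k$ calls |

Table 1: Results under $\varepsilon$-DP, up to absolute constants.

### 1.2 Our Results and Techniques: Technical Contributions

**Lower bound for non-convex losses (Appendix C):** Here we also allow *exact queries*, which return the values and derivatives of all individual losses at a chosen point, with no privacy charge.

**Theorem 1.1** (Theorem C.1 for the ball). *Let $\mathcal C$ be a ball of diameter 1, with $C\log(2N)\le p\le N/2$. For some loss, every protocol making at most $2^{p/64}$ exact queries and $2^{p/64}$ linear calls, each call being $(\varepsilon,\varepsilon^2/4)$-DP, has risk $\Omega(\frac pN\log\frac Np)$. If $\varepsilon\le c\sqrt{p/n}$, the same bound holds for any number of arbitrary Gibbs calls whose pure-DP parameters sum to $\varepsilon$.*

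**Theorem 1.2** (Separation). *For large $N$, there is a product of two balls, of total dimension $\Theta(\sqrt N)$, with the following properties.*

- *For every loss, some $\varepsilon$-DP algorithm has risk $O(\log^3N/N)$.*
- *For some loss, every protocol making at most $N^{(\log N)/100}$ linear calls, each $(\varepsilon,\varepsilon^2/4)$-DP, has risk $\Omega(N^{-1/2})$.*
- *If $\varepsilon\le n^{-1/2}$, that lower bound also holds for any number of arbitrary Gibbs calls whose pure-DP parameters sum to $\varepsilon$.*

The hard loss has a single narrow well that dips below level zero. It is hidden among many decoys, which are deeper wells cut into raised plateaus. A call can find a narrow well only by weighting local depth heavily, while privacy limits the weight it can put on plateau height. Hence a call that notices the true well would also notice a decoy in its place. No call can notice more than a small fraction of the decoys.

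**Round complexity for strongly convex losses (Appendix D):**

**Theorem 1.3** (Simplified version of Theorem D.1). *Let $N\ge Cp$. The minimax risk on strongly convex losses, over protocols making $k$ linear calls whose pure-DP parameters sum to $\varepsilon$, is $\Theta((p/N)^{2-2^{1-k}})$. The constants do not depend on $k$.*

The Fisher information of a call is the divergence of a vector field that privacy keeps bounded. Integration by parts then shows that one call can raise the accumulated information from $J$ to at most $J+O(N\sqrt J)$. The matching protocol removes the $\log n$ from GTU's bound.

**Secret temperatures (Appendix E):** Theorem 1.3 needs each call to be private on its own. One sample at a random temperature that is *not released* is $\varepsilon$-DP and has risk $O(p^2/N^2)$.

### 1.3 Related Works

**Comparison to GTU:** Their non-convex lower bound (Theorem G.1) concerns all private algorithms and reduces from selection (Steinke & Ullman, 2017). It is stated with a factor $\log(1/\delta)$, which cannot hold in general because, for small $\delta$, it exceeds their own $\varepsilon$-DP upper bound. We therefore read it as $\Omega(p/N)$. Theorem 1.1 closes the remaining gap for Gibbs protocols, and Theorem 1.2 shows that Theorem C.1 does not extend to all algorithms.

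**Comparison to Awan et al. (2019):** They prove that one exponential mechanism with a fixed, regular objective adds noise of order $n^{-1/2}$. Wang et al. (2015) and Foulds et al. (2016) study this inefficiency for posterior sampling, and Chen et al. (2026) contrast it with Gaussian DP. These asymptotic results are the closest precedents for the case $k=1$ of Theorem 1.3. We know of no earlier lower bound for adaptive calls with arbitrary base measures.

**Comparison to Menart & Nikolov (2025):** They bound the number of queries to a private gradient oracle in convex optimization. A Gibbs call sees the whole loss function, so arguments based on the locality of queries do not apply to it.

### 1.4 Future Directions

We do not know whether non-linear scores improve the non-convex rate at constant $\varepsilon$, or reduce the number of rounds in high dimension. For a counting query they do not reduce it (Corollary D.3). The non-convex problem in fixed dimension also remains open in our model.

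## A Other Related Work

**Lower-bound techniques:** Hidden wells are classical in oracle complexity (Nemirovski & Yudin, 1983). Our coordinatewise Hellinger argument is in the spirit of Bar-Yossef et al. (2004), and the change of measure in Section C.3 follows Xu & Raginsky (2017). Appendix D uses the van Trees inequality (Gill & Levit, 1995), which Barnes et al. (2020) apply to constrained protocols. Štefankovič et al. (2009) also derive a square-root bound from convexity of the log-partition function. Exponents involving $2^{-k}$ appear in batched bandits (Perchet et al., 2016).

**Upper-bound techniques:** Our $k$-round protocol is GTU's Algorithm 3, with its confidence radius replaced by a selection rule in the style of Lepski (1991). Appendix E is motivated by the representation of Laplace noise as a Gaussian scale mixture (Andrews & Mallows, 1974).

## B Notation and Preliminaries

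The letters $C,c$ denote absolute constants, and $C_0,c_0$ denote sufficiently large and small ones. We write $\mathbb B(z,r)$ for a closed Euclidean ball, and assume that $\mathcal C$ has nonempty interior.

**Divergences.** Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We use the standard inequalities $\mathrm{TV}\le\sqrt{2H^2}$, $2H^2\le\mathrm{KL}$, and
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{1}$$

A call has *Hellinger cost* $\varepsilon$ if $H^2(P_D,P_{D'})\le\varepsilon^2/2$ for all neighbors. This follows from $(\alpha,\varepsilon^2)$-Rényi DP for any $\alpha\ge1$. It also follows from $(\varepsilon,\varepsilon^2/4)$-DP, since densities $f\ge f'$ satisfy $(\sqrt f-\sqrt{f'})^2\le(f-e^\varepsilon f')_++\varepsilon^2f/4$.

**Lemma B.1.** *(i) If $dQ\propto e^XdP$, then $H^2(P,Q)\le\mathbb E_P\min\{1,X^2\}+\mathbb E_Q\min\{1,X^2\}$.*

*(ii) Run an adaptive protocol on two inputs. If the values of $H^2$ between the two laws of the next answer sum to at most $\eta$ along every history, then the transcripts have $H^2\le\eta$.*

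*Proof.* (i) Let $f,f'$ be the densities and $Z=\mathbb E_Pe^X$. By symmetry assume $Z\le1$. Then
$$\int(\sqrt f-\sqrt{Zf'})^2=1-2\sqrt Z(1-H^2)+Z\ge1-(1-H^2)^2\ge H^2.$$
The integrand equals $\max\{f,Zf'\}(1-e^{-|X|/2})^2$, which is at most $(f+f')\min\{1,X^2\}$.

(ii) Assume $\eta\le1$, and let the first step contribute $\eta_1$. By induction on the number of steps, $1-H^2\ge(1-\eta_1)(1-\eta+\eta_1)\ge1-\eta$. ∎

**Exponential mechanism.** Sampling proportionally to $e^{-\beta f}$ is $\beta\omega$-DP if the difference between the scores $f$ of any two neighbors ranges over an interval of length $\omega$. On a set of $M$ points, the expected excess score is at most $(\log M)/\beta$. The continuous analogue is also standard (cf. Kalai & Vempala, 2006).

**Lemma B.2.** *Let $f$ be convex and Lipschitz on a convex body. Put $\xi=f-\min f$ and $Z(\beta)=\int e^{-\beta\xi}$. Then $Z(t\beta)\le t^{-p}Z(\beta)$ for $0<t\le1$. Under the Gibbs law, $\mathbb E\xi\le p/\beta$ and $\mathbb E\xi^5\le C(p/\beta)^5$.*

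*Proof.* Shrinking the body by a factor $t$ toward a minimizer gives $Z(\beta)\ge t^pZ(t\beta)$. Equivalently, $\mathbb Ee^{(1-t)\beta\xi}\le t^{-p}$. Let $t\to1$ for the mean, and take $t=1-1/(2p)$ for the fifth moment. ∎

**Fact B.3** (Gopi et al., 2022, Corollary 4.3 and Theorem 2.2). *For 1-Lipschitz, 1-strongly convex losses, sampling proportionally to $e^{-\beta\mathcal L}$ on $\mathcal C$ is $(\alpha,2\alpha\beta/n^2)$-Rényi DP for all $\alpha>1$. On i.i.d. data, its expected excess population risk is at most $p/\beta+4/n$.*

## C Lower Bound on Gibbs Protocols for Non-Convex Losses

Let $\mathsf P(w)$ be the largest number of points of $\mathcal C$ with pairwise distances at least $w$. Define
$$G=\mathsf P(1/4),\qquad \mathfrak r=\sup_{0<w\le1/4}\min\Big\{w,\frac{\log\mathsf P(w)}N\Big\}.$$

**Theorem C.1.** *Let $K\ge1$ and $G\ge(C_0KN)^{32}$. There is an infinitely differentiable 1-Lipschitz loss on which every protocol of either of the following kinds has risk $\Omega(\mathfrak r)$.*

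*(a) It makes at most $K$ exact queries and any number of linear calls, whose Hellinger costs satisfy $\varepsilon_j\le\varepsilon$ and $\sum_j\varepsilon_j^2\le K\varepsilon^2$ on every run.*

*(b) It makes any number of arbitrary $\varepsilon_j$-DP Gibbs calls, with $\sum_j\varepsilon_j\le\varepsilon$ on every run, and $\varepsilon\le c_0\min\{1,\sqrt{(\log G)/n}\}$.*

*Conversely, for every 1-Lipschitz loss, one $\varepsilon$-DP linear call achieves risk at most $8\mathfrak r$.*

The converse is trivial if $\mathfrak r>1/8$. Otherwise, run the exponential mechanism with $\beta=N/2$ on a maximal $2\mathfrak r$-separated set. The definition of $\mathfrak r$ gives $\log\mathsf P(2\mathfrak r)\le N\mathfrak r$, so the risk is at most $4\mathfrak r$.

We derive both lower bounds from one proposition about an idealized search problem.

### C.1 The Hard Instance

Choose $w\le1/4$ that attains at least half of the supremum, and set
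$$M=\mathsf P(w)\ge G,\qquad h=10^{-4}\min\{w,(\log M)/N\},\qquad b=20h.$$
Let $c_1,\dots,c_G$ be $\frac14$-separated and $z_1,\dots,z_M$ be $w$-separated in $\mathcal C$. Put $c_{g,i}=c_g+(z_i-c_g)/40\in\mathcal C$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Define plateaus and wells by
$$\varphi_g(\theta)=\tfrac1{80}\chi(20\|\theta-c_g\|),\qquad\varphi_{g,i}(\theta)=h\,\chi\big(\|\theta-c_{g,i}\|/(4h)\big).$$
Each is $\frac12$-Lipschitz. The plateaus are supported in the disjoint *districts* $\mathbb B(c_g,1/10)$. The wells have disjoint supports, and $\varphi_g=1/80$ on the support of $\varphi_{g,i}$.

Let $I=[G]\cup([G]\times[M])$ and $\tau=[-1,1]^I$. The loss
$$\ell(\theta;d)=-\sum_{\iota\in I}d_\iota\varphi_\iota(\theta)$$
is then 1-Lipschitz.

Independently for each district $g'$, draw a fair bit $\sigma_{g'}$ and a uniform index $i_{g'}\in[M]$. Let
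$$X=\sum_{g'}\sigma_{g'}\big(-be_{g'}+\tfrac14e_{g',i_{g'}}\big).$$
Draw a uniform district $g$, put $i=i_g$, and let $x^0$ be $X$ with $\sigma_g$ set to zero. We compare three inputs:
$$x^0\ \text{(flat)},\qquad x^1=x^0-be_g+\tfrac14e_{g,i}\ \text{(decoy)},\qquad x^2=x^0+\tfrac1{16}e_{g,i}\ \text{(true well)}.$$
Since $b/80=h/4$, decoys never go below zero. Hence
$$\ell(\theta;x^2)\ge0\ \text{ outside district }g,\qquad\min_\theta\ell(\theta;x^2)=-h/16.\tag{2}$$

### C.2 The True Well Cannot Be Found

Let $\Omega=[-\frac14,\frac14]^I$. An *ideal protocol* accesses $x\in\Omega$ through two kinds of steps.

- A *probe* reveals all coordinates of one district. It has size 1.
- An *ideal call* samples from $P_x\propto e^{F(x,y)}\nu(dy)$, a family defined on a neighborhood of $\Omega$. The function $F(\cdot,y)$ must be affine on every plane parallel to a pair $e_g,e_{g,i}$. With $S=\nabla_xF$, we require $\mathrm{Var}_xS_g\le16N^2$ for all $g$ and all $x\in\Omega$. Call $j$ has size $B_j$ if $\mathbb E_x\|S\|_2^2\le B_j$ on $\Omega$.

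**Proposition C.2.** *Suppose the sizes sum to at most $B$ on every run. On the random input $x^2$, an ideal protocol probes district $g$ with probability at most $C(BG^{-1/4})^{1/3}$.*

We first treat one call. Fix $x^0,g,i$, and write $P_{a,u}$ for the law of the answer at $x^0+ae_g+ue_{g,i}$. On this plane, $U=S_g$ and $V=S_{g,i}$ depend only on $y$, and $dP_{a,u}\propto e^{aU+uV}dP_{0,0}$. Define
$$q=\sup_{-b\le a\le0}P_{a,0}(|V|>1),$$
$$\phi^0=\mathbb E_{0,0}[U^2+V^2]+M^{1/4}q+\sqrt{B_j\,\mathbb E_{0,0}V^2},\qquad\phi^1=\mathbb E_{-b,1/4}[U^2+V^2].$$
Neither quantity involves the input with the true well. The next lemma shows that they nevertheless control it.

**Lemma C.3.** $H^2(P_{x^0},P_{x^1})+H^2(P_{x^0},P_{x^2})\le C(\phi^0+\phi^1)$.

The idea is to deform the decoy into a well with no plateau, and to show that the event $V>1$ cannot become likely along the way.

*Proof.* Lemma B.1(i) bounds the first term. For the second, let $E=\{V>1\}$. We may assume $q\le M^{-1/4}$ and $P_{-b,1/4}(E)<1/2$, since otherwise $\phi^0+\phi^1\ge1/2$. Also $\log M\ge8$, because $M\ge G$.

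For $t\in[0,1]$, let $(a,u)=(-b(1-t),\frac14-\frac t8)$ and $\pi(t)=P_{a,u}(E)$. Then
$$\pi'(t)=\mathrm{Cov}_{a,u}(\mathbf 1_E,\ bU-V/8).$$
Suppose $\pi(t)=1/2$. In that case
$$\mathbb E_{a,0}[e^{uV};E]=\mathbb E_{a,0}[e^{uV};E^c]\ge e^{-1/4}(1-q)\ge\tfrac12,$$
and therefore
$$\mathbb E_{a,u}[e^{-uV}\mid E]=\frac{P_{a,0}(E)}{\mathbb E_{a,0}[e^{uV};E]}\le2M^{-1/4}.$$
Jensen's inequality and $u\le1/4$ give $\mathbb E_{a,u}[V\mid E]\ge\log M-3$. Since $V\le1$ off $E$,
$$\mathrm{Cov}_{a,u}(\mathbf 1_E,V)\ge\tfrac14(\log M-4)\ge\tfrac18\log M.$$
By Cauchy–Schwarz, $\mathrm{Cov}_{a,u}(\mathbf 1_E,U)\le2N$. As $b\le(\log M)/(500N)$, we obtain
$$\pi'(t)\le2Nb-\tfrac1{64}\log M<0.$$
So $\pi$, which starts below $1/2$, never reaches $1/2$.

Now let $W(u)=\mathbb E_{0,0}[e^{uV};E]$. Using $\pi(1)<1/2$ and $\pi(1)\le\mathbb E_{0,1/8}V^2\le B_j$,
$$W(\tfrac18)=\frac{\pi(1)}{1-\pi(1)}\,\mathbb E_{0,0}[e^{V/8};E^c]\le3B_j.$$
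Cauchy–Schwarz gives
$$W(\tfrac1{16})\le\sqrt{W(0)W(\tfrac18)}\le\sqrt{3B_j\,\mathbb E_{0,0}V^2}.$$
Since $\mathbb E_{0,0}e^{V/16}\ge e^{-1/16}(1-q)\ge1/2$, splitting on $E$ yields
$$\mathbb E_{0,1/16}\min\{1,V^2\}\le2e^{1/16}\,\mathbb E_{0,0}V^2+2W(\tfrac1{16})\le C\phi^0.$$
Lemma B.1(i) completes the proof. ∎

*Proof of Proposition C.2.* Fix the internal randomness. For a probe, set $\phi^0=\phi^1=1$ if it probes $g$, and $\phi^0=\phi^1=0$ otherwise. Lemma C.3 then holds for probes as well. Put $\zeta=BG^{-1/4}$, and assume $\zeta<1$.

*Step 1: averaging over the location.* Fix a call, a value of $X$, and a district $g$ with $\sigma_g=0$. The laws $P_{a,0}$ do not depend on $i$. Writing $V_i$ and $q_i$ to display the index, we have
$$\Big|\frac d{da}P_{a,0}(|V_i|>1)\Big|=\big|\mathrm{Cov}_{a,0}(\mathbf 1_{|V_i|>1},U)\big|\le\sqrt{B_j\,\mathbb E_{a,0}V_i^2}.$$
Since $\sum_i\mathbb E_{a,0}V_i^2\le B_j$, integration in $a$ gives $\sum_iq_i\le B_j+bB_j\sqrt M\le2B_j\sqrt M$. Consequently,
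$$\frac1{GM}\sum_{g:\sigma_g=0}\ \sum_i\phi^0\le\frac{B_j}G+\frac{2B_j}{M^{1/4}}+\frac{B_j}{\sqrt M}\le\frac{4B_j}{G^{1/4}}.$$
For districts with $\sigma_g=1$ we have $x^1=X$, and so
$$\frac1G\sum_{g:\sigma_g=1}\phi^1\le\frac{B_j}G.$$
Both bounds hold for probes with $B_j=1$.

Run the protocol on $X$. Given $X$ and the transcript, $g$ is still uniform, and $i_g$ is still uniform if $\sigma_g=0$. Conditioning on $\sigma_g=r$, an event of probability $1/2$, produces a run on $x^r$. Hence
$$\mathbb E_{\text{run on }x^r}\sum_j\phi_j^r\le8\zeta\qquad\text{for }r=0,1.\tag{3}$$

*Step 2: stopping.* Let $\eta=\zeta^{2/3}<1$. For fixed $(x^0,g,i)$, abort just before the first step that would make $\sum_j\phi_j^0$ or $\sum_j\phi_j^1$ exceed $\eta$. We use the same rule on all three inputs. By Lemmas C.3 and B.1(ii), the three stopped transcripts are within total variation distance $C\sqrt\eta$.

By (3) and Markov's inequality, sum $r$ causes an abort on $x^r$ with average probability at most $8\zeta/\eta$. An abort on $x^2$ therefore has probability at most $16\zeta/\eta+C\sqrt\eta\le C\zeta^{1/3}$. Every run that would probe $g$ aborts. ∎

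### C.3 Proof of Theorem C.1

In both parts, we treat the final output as a probe of the district containing it, if there is one. We will check that $B\le23KN^4\le G^{1/8}$. Proposition C.2 then bounds the ideal probability of an output in district $g$ by $CG^{-1/24}\le G^{-1/25}$.

**Linear calls.** The data set consists of $n$ copies of $x^2$, so a probe simulates an exact query. A linear call depends on the data only through the mean record $x$, and it has the form
$$dP_x=e^{\langle x,S\rangle-\psi(x)}dP_0.$$
Shift $S$ so that $\mathbb E_0S=0$.

Let $x\in\Omega$, $\|v\|_\infty\le1$ and $t=1/(2n)$. The two data sets with $n-1$ copies of $x$ and one record $x\pm v/2$ are neighbors, with means $x\pm tv$. For independent copies $Y,Y'$ of $\langle v,S\rangle$ under $P_x$,
$$1+t^2\mathrm{Var}\,Y\le\mathbb E\cosh(t(Y-Y'))=\big(1-H^2(P_{x+tv},P_{x-tv})\big)^{-2}\le1+3\varepsilon_j^2.$$
With $N_j=\varepsilon_jn$, this gives
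$$v^\top\nabla^2\psi(x)\,v\le12N_j^2\|v\|_\infty^2.$$

This bound has three consequences. Taking $v=e_g$ gives $\mathrm{Var}_xS_g\le12N^2$. Averaging over random sign vectors gives $\mathrm{tr}\,\nabla^2\psi\le12N_j^2$. Integrating from $0$ to $x$, with Cauchy–Schwarz for the form $\nabla^2\psi$, gives $\|\mathbb E_xS\|_1\le3N_j^2$.

The call is therefore ideal, with size at most $12N_j^2+9N_j^4\le21N^2N_j^2$. Thus $B\le21KN^4+K+1\le23KN^4$. By (2), the risk is at least $h/32$.

**Arbitrary calls.** Define a distribution $\mathcal D_x$ on records as follows. Choose one of the blocks $[G]$ and $[G]\times[M]$ with equal probability. Fill it with independent signs whose means are the corresponding coordinates of $x$, and set the other block to zero. The mean record is $x/2$.

Let $\mathbf 0$ be the all-zero data set. Replace $\nu$ by $P_{\mathbf 0}$, and $s(\cdot;d)$ by the log-likelihood ratio of $(d,0,\dots,0)$ to $\mathbf 0$. This leaves the call unchanged, and ensures $|s|\le\varepsilon_j$ on the finite support of $\mathcal D_x$.

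Define the ideal version of the call by $F(x,y)=n\,\mathbb E_{d\sim\mathcal D_x}s(y;d)$. This is a sum of two multilinear functions, one of each block, so it is affine on the required planes. Within a block, the variables $(d_\iota-x_\iota)/\sqrt{1-x_\iota^2}$ are orthonormal. Bessel's inequality therefore gives
$$\|\nabla_xF\|_2^2\le2\cdot\frac{n^2}4\cdot\frac{16}{15}\,\varepsilon_j^2\le N_j^2\qquad\text{on }\Omega.$$
The resulting protocol is ideal, with $B\le N^2+1$.

It remains to compare it with the real protocol. Let $Q_x$ and $Q_D$ be the ideal and real transcript laws, and put $\Gamma=\mathbb E_{D\sim\mathcal D_x^n}\mathrm{KL}(Q_D\|Q_x)$. For a transcript $y$, define
$$f_y(d)=\sum_j\Big(s_j(y_j;d)-\mathbb E_{y'\sim P_x^j}\,s_j(y';d)\Big),\qquad\Xi(y,D)=\sum_{l=1}^n\big(f_y(d_l)-\mathbb E_{\mathcal D_x}f_y\big),$$
where $P_x^j$ is the ideal law of call $j$ given $y_{<j}$.

Applying Jensen's inequality to each normalizer gives $\log(dQ_D/dQ_x)\le\Xi$, so $\Gamma\le\mathbb E\,\Xi$. Since $|f_y|\le2\varepsilon$, Hoeffding's lemma gives $\mathbb E_De^{2\Xi(y,D)}\le e^{8n\varepsilon^2}$ for each fixed $y$. The Donsker–Varadhan inequality then yields $2\,\mathbb E\,\Xi\le\Gamma+8n\varepsilon^2$. Together,
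$$\Gamma\le8n\varepsilon^2\le8c_0^2\log G.$$

Take $x=x^2$, and apply (1) to the joint law of the instance and the transcript. The real output lies in district $g$ with probability at most
$$\frac{25\,(8c_0^2\log G+\log2)}{\log G}\le\frac12.$$
By (2), the expected excess population risk is at least $h/64$.

The protocol is $\varepsilon$-DP and $|\ell|\le1/2$, so it is $\varepsilon$-uniformly stable. Its expected excess empirical risk is therefore at least $h/64-\varepsilon$ (Bousquet & Elisseeff, 2002). Finally, the hypothesis gives $\varepsilon\le c_0$ and $\varepsilon=n\varepsilon^2/N\le c_0^2(\log G)/N$. Hence $\varepsilon\le4c_0\mathfrak r\le h/128$. ∎

### C.4 Bounds for the Ball and for a Product of Balls

*Proof of Theorem 1.1.* A volume comparison gives $\mathsf P(w)\ge(2w)^{-p}$. Thus $G\ge2^p$, and Theorem C.1 applies with $K=2^{p/64}$ once $p\ge64\log_2(C_0N)$. Taking $w=\frac14\sqrt{p/N}$ shows $\mathfrak r=\Omega(\frac pN\log\frac Np)$. ∎

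*Proof of Theorem 1.2.* Put $w_0=N^{-1/2}$. Let $\mathcal C$ be the product of a ball of radius $0.4$ in dimension $p_1=\lceil\log^2N\rceil$ and a ball of radius $w_0$ in dimension $p_2=\lceil\sqrt N\rceil$. Then $G\ge1.6^{p_1}$ and $\mathsf P(w_0/2)\ge2^{p_2}$, so $\mathfrak r\ge w_0/2$. For large $N$, Theorem C.1 with $K=N^{(\log N)/100}$ gives both lower bounds.

For the upper bound, cover the first factor by at most $(2/w_0)^{p_1}$ balls of radius $w_0$. This covers $\mathcal C$ by cells of diameter at most $3w_0$.

1. Choose a cell with probability proportional to $\exp(-\frac N4\min_{\rm cell}\mathcal L)$.
2. Run the exponential mechanism with $\beta=N/(12w_0)$ on a $\frac1N$-net of that cell.

The difference between neighboring empirical losses ranges over an interval of length $2/n$, and the differences between cell minima lie in the same interval. Within a cell, the length is at most $6w_0/n$. Each step is thus $\varepsilon/2$-DP. The risk is at most
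$$\frac{4p_1\log(2/w_0)}N+\frac1N+\frac{12w_0(p_1+p_2)\log(3N)}N=O\Big(\frac{\log^3N}N\Big).\qquad∎$$

## D Round Complexity of Gibbs Protocols for Strongly Convex Losses

**Theorem D.1.** *Let $0\le\delta\le\varepsilon^2$, and suppose $\lambda:=\min\{N,\log(1/\delta)\}\ge C_0p$. For $k\ge1$, put*
$$R_k=\frac{p^2}{N^2}\Big(\frac\lambda p\Big)^{2^{1-k}}.$$

*(a) On some quadratic loss, every $(\varepsilon,\delta)$-DP protocol making at most $k$ linear calls, each $(\varepsilon,\delta)$-DP, has risk $\Omega(R_k)$.*

*(b) For every 1-Lipschitz, 1-strongly convex loss, there is a protocol of $k$ linear calls, with privacy parameters summing to at most $(\varepsilon,\delta)$, whose risk is $O(R_k)$.*

In particular, risk $O(p^2/N^2)$ takes $\log_2\log_2(\lambda/p)\pm O(1)$ rounds. Part (a) allows each call the entire budget, so a better composition theorem cannot evade it.

### D.1 Lower Bound

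Take $\mathcal C=\mathbb B(0,\frac12)$, $\tau=\mathbb B(0,1)$ and $\ell(\theta;d)=\frac12\|\theta\|^2-\frac12\langle d,\theta\rangle$. If $\mu$ is the mean record and $\hat\mu=2\theta^{\sf priv}$, the excess loss is $\|\hat\mu-\mu\|^2/8$. Every linear call has the form $dP_\mu=e^{\langle\mu,S\rangle-\psi(\mu)}dP_0$.

**Lemma D.2.** *Let $r=\lambda/(200N)$. If the call is $(\varepsilon,\delta)$-DP, then $\|\nabla\psi(\mu)-\nabla\psi(0)\|\le17N$ whenever $\|\mu\|\le r$.*

*Proof.* Let $\|\mu\|\le1/2$, let $v$ be a unit vector, and put $t=1/(2n)$. The means $\mu$ and $\mu-tv$ come from neighbors. Convexity of $\psi$ gives
$$\log\frac{dP_\mu}{dP_{\mu-tv}}\ge t\langle v,S-\nabla\psi(\mu)\rangle.$$
If $E$ is the event that the left side exceeds $2\varepsilon$, privacy implies $P_\mu(E)\le e^{-\varepsilon}P_\mu(E)+\delta$. Thus $P_\mu(E)\le2\delta/\varepsilon\le2e^{-\lambda/2}$. A union bound over a $\frac12$-net of the sphere gives
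$$P_\mu\big(\|S-\nabla\psi(\mu)\|>8N\big)\le2\cdot5^pe^{-\lambda/2}\le e^{-\lambda/4}.$$

Suppose $\|\nabla\psi(\mu)-\nabla\psi(0)\|=17N$. The balls of radius $8N$ around these two vectors are disjoint, so (1) gives $\mathrm{KL}(P_\mu\|P_0)\ge\lambda/10$. On the other hand,
$$\mathrm{KL}(P_\mu\|P_0)\le\langle\mu,\nabla\psi(\mu)-\nabla\psi(0)\rangle\le17N\|\mu\|.$$
Hence $\|\mu\|>r$, and the lemma follows by continuity. ∎

*Proof of Theorem D.1(a).* First suppose $(\lambda/p)^{2^{1-k}}\ge2$. Fix the internal randomness. Let the data set be $n$ copies of $\mu$, where $\mu$ has density $\rho_0\propto(1-\|\mu\|^2/r^2)_+^3$.

Let $\rho_j$ be the posterior after $j$ answers, and put $J_j=\mathbb E\|\nabla\log\rho_j(\mu)\|^2$. A beta integral gives
$$J_0=\frac{3p(p+6)}{2r^2}\le C_1N^2(p/\lambda)^2,\qquad C_1=11\cdot200^2.$$

Bayes' rule gives $\nabla\log\rho_j=\nabla\log\rho_{j-1}+S_j-\nabla\psi_j$. Given $\mu$ and the earlier answers, the increment has mean zero and covariance $\nabla^2\psi_j(\mu)$. Every posterior is continuously differentiable and supported in $\mathbb B(0,r)$. Integration by parts and Lemma D.2 therefore give
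$$J_j-J_{j-1}=\mathbb E\,\Delta\psi_j(\mu)=-\mathbb E\big\langle\nabla\psi_j(\mu)-\nabla\psi_j(0),\nabla\log\rho_{j-1}(\mu)\big\rangle\le17N\sqrt{J_{j-1}}.$$

Let $t_j=(p/\lambda)^{2^{1-j}}$, so that $t_{j-1}=t_j^2$ and $t_j\le1/2$ for $j\le k$. By induction,
$$J_j\le C_1N^2t_j^2+17\sqrt{C_1}\,N^2t_j\le C_1N^2t_j.$$
Another integration by parts gives $p=-\mathbb E\langle\mu-\hat\mu,\nabla\log\rho_k(\mu)\rangle$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\mu-\mu\|^2\ge p^2/J_k\ge R_k/C_1.\tag{4}$$

If $(\lambda/p)^{2^{1-k}}<2$, the usual packing argument suffices (Hardt & Talwar, 2010). Take $100^p$ points $v\in\tau$ with pairwise distances at least $1/100$. Let $D_v$ contain $n'=\lceil p/\varepsilon\rceil$ copies of $v$, and zeros otherwise.

Suppose that on every $D_v$ the error is below $n'/(200n)$ with probability at least $1/2$. By group privacy, each of these disjoint events has probability at least $e^{-2p}/2-n'\delta\ge e^{-2p}/4$ on the all-zero data set. This is impossible, since $100^pe^{-2p}>4$. The risk is thus $\Omega(p^2/N^2)=\Omega(R_k)$. ∎

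For a counting query, linearity of the scores is automatic.

**Corollary D.3.** *Let $\tau=\{-1,1\}$ and $N^{2^{1-k}}\ge C_0$. Any protocol making $k$ arbitrary Gibbs calls, whose pure-DP parameters sum to at most $\varepsilon$, estimates the mean with worst-case mean squared error $\Omega(N^{-2+2^{1-k}})$.*

*Proof.* Every score is affine in $d$, so each call is an exponential family in $\mu$. Privacy confines $S_j$ to an interval of length $\varepsilon_jn$. The family thus extends to all real $\mu$, and the proof of (4) applies with $p=1$ and $\lambda=N$.

Rounding $\mu$ to an attainable mean moves it by at most $1/n$, and changes the transcript density by a factor of at most $e^\varepsilon\le e$. So the worst-case error $\mathrm{MSE}$ satisfies $2e\,\mathrm{MSE}+2/n^2\ge R_k/C_1$. The term $2/n^2$ is absorbed because $R_k\ge C_0/n^2$. ∎

### D.2 Upper Bound

GTU's $\log n$ comes from requiring each ball to contain the minimizer $\theta^*$ with high probability. We instead sample from balls of many radii in the same round.

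**Lemma D.4.** *Let $z\in\mathcal C$, $\gamma=p/(\varepsilon'n)$ and $r\ge\gamma$. One $\varepsilon'$-DP linear call yields a point with expected excess loss at most $C\gamma(r+\|z-\theta^*\|^2/r)$.*

*Proof.* Let $\mathcal K_i=\mathcal C\cap\mathbb B(z,4^ir)$ for $i=0,1,\dots$, stopping when $\mathcal K_i=\mathcal C$. Independently draw $\theta_i$ from $\mathcal K_i$ with density proportional to $e^{-\beta_i\mathcal L}$, where $\beta_i=\varepsilon'n/(8^{i+1}r)$. Sample $i$ is $2^{-i-1}\varepsilon'$-DP, so the batch is $\varepsilon'$-DP.

Output $\theta_{\hat\imath}$, where $\hat\imath$ is the largest $i\ge1$ with $\theta_i\notin\mathcal K_{i-1}$, or $0$ if there is none.

Put $\xi_i=\mathcal L(\theta_i)-\min_{\mathcal K_i}\mathcal L$, and let $i^*$ be the least index with $\theta^*\in\mathcal K_{i^*}$. For $i>\hat\imath$ we have $\theta_i\in\mathcal K_{i-1}$, so $\min_{\mathcal K_{i-1}}\mathcal L\le\min_{\mathcal K_i}\mathcal L+\xi_i$. There are two cases.

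- If $\hat\imath\le i^*+1$, telescoping bounds the excess loss by $\sum_{i\le i^*+1}\xi_i$.
- If $\hat\imath=i\ge i^*+2$, the excess loss is $\xi_i$. Moreover $\|\theta_i-\theta^*\|\ge3\cdot4^{i-2}r$, so strong convexity gives $\xi_i\ge c\,16^ir^2$.

By Lemma B.2 and $r\ge\gamma$, the expected excess loss is at most
$$\sum_{i\le i^*+1}8^{i+1}\gamma r+C\sum_{i\ge0}\frac{(8^i\gamma r)^5}{(16^ir^2)^4}\le C\,8^{i^*}\gamma r.$$
Finally, $8^{i^*}\le1+16\|z-\theta^*\|^2/r^2$. ∎

*Proof of Theorem D.1(b).* Let $\varepsilon_j=2^{j-k-1}\varepsilon$ and $\gamma_j=p/(\varepsilon_jn)$. The first call samples on all of $\mathcal C$, whose diameter is at most 2 by strong convexity.

- If $\lambda=N$, use $\beta=\varepsilon_1n/4$, which is $\varepsilon_1$-DP.
- Otherwise use $\beta=\varepsilon_1^2n^2/(12\lambda)$. Fact B.3 with $\alpha=1+2\lambda/\varepsilon_1$ bounds the Rényi divergence by $\varepsilon_1/2$. The conversion of Mironov (2017) adds $\log(1/\delta)/(\alpha-1)=\varepsilon_1/2$, giving $(\varepsilon_1,\delta)$-DP.

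In both cases the risk is at most $\gamma_1^2\kappa_1$, with $\kappa_1=12\lambda/p$.

Suppose round $j-1$ returns $z$ with risk at most $r^2:=\gamma_{j-1}^2\kappa_{j-1}$, where $\kappa_{j-1}\ge1$. Then $\mathbb E\|z-\theta^*\|^2\le2r^2$ and $r\ge\gamma_j$. Lemma D.4 gives risk at most $\gamma_j^2\kappa_j$, with $\kappa_j=C\sqrt{\kappa_{j-1}}$. Hence $\kappa_k\le C^2\kappa_1^{2^{1-k}}$. Since $\gamma_k=2p/N$, the final risk is $O(R_k)$. ∎

## E On Gibbs Sampling at a Secret Temperature

The following example shows that Theorem D.1(a) fails if privacy is required only of the final output.

**Proposition E.1.** *Let the losses be 1-Lipschitz and 1-strongly convex. Draw $T>0$ with density proportional to $T^{2p}e^{-N^2T/16}$, sample $\theta\in\mathcal C$ proportionally to $e^{-\mathcal L(\theta;D)/T}$, and release only $\theta$. This is $\varepsilon$-DP and has risk at most $48p^2/N^2$. On i.i.d. data, its expected excess population risk is at most $48p^2/N^2+4/n$.*

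*Proof.* Since $\mathbb ET=16(2p+1)/N^2$, the risk bounds follow from Lemma B.2 and Fact B.3.

For privacy, interpolate between neighboring empirical losses by $f_t=f_0+tu$, where $u$ is $\frac2n$-Lipschitz. Let $q_t$ be the output density, and put $\xi=f_t(\theta)-\min f_t$. Given $\theta$, the density of $T$ is proportional to
$$T^{2p}e^{-N^2T/16-\xi/T}/Z(1/T).$$
By Lemma B.2, $1/Z(1/T)=O(T^{-p})$ near zero. The density therefore vanishes at both endpoints, and its logarithmic derivative has mean zero. The same lemma gives $\frac d{dT}\log Z(1/T)\le p/T$, so
$$\mathbb E\big[p/T+\xi/T^2\mid\theta\big]\le N^2/16.$$

Let $\bar u_T$ be the Gibbs mean of $u$ at temperature $T$. Comparing both terms with the value of $u$ at the minimizer, strong convexity gives
$$|u(\theta)-\bar u_T|\le\tfrac2n\big(\sqrt{2\xi}+\sqrt{2pT}\big)\le\tfrac4n\sqrt{\xi+pT}.$$
The bound on $1/Z$ also justifies differentiating under the integral. By Jensen's inequality,
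$$|\partial_t\log q_t(\theta)|=\Big|\mathbb E\Big[\frac{u(\theta)-\bar u_T}T\,\Big|\,\theta\Big]\Big|\le\frac4n\cdot\frac N4=\varepsilon.$$
Integrating over $t\in[0,1]$ proves the claim. ∎

## References

- Andrews, Mallows (1974). Scale mixtures of normal distributions. *JRSS B*.
- Asi, Levy, Duchi (2021). Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*.
- Awan, Kenney, Reimherr, Slavković (2019). Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA. *ICML*.
- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Barnes, Han, Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Bassily, Smith, Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*.
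- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR*.
- Chaudhuri, Monteleoni, Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- Chen, Cho, Awan (2026). Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.
- Foulds, Geumlek, Welling, Chaudhuri (2016). On the theory and practice of privacy-preserving Bayesian data analysis. *UAI*.
- Ganesh, Thakurta, Upadhyay (2022). On the universality of Langevin diffusion for private Euclidean (convex) optimization. Numbering refers to this version; see also arXiv:2204.01585.
- Gill, Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Gopi, Lee, Liu (2022). Private convex optimization via exponential mechanism. arXiv:2203.00263.
- Hardt, Talwar (2010). On the geometry of differential privacy. *STOC*.
- Kalai, Vempala (2006). Simulated annealing for convex optimization. *Math. Oper. Res.*
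- Lepski (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Menart, Nikolov (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
- Mironov (2017). Rényi differential privacy. *CSF*.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
- Perchet, Rigollet, Chassang, Snowberg (2016). Batched bandit problems. *Ann. Statist.*
- Štefankovič, Vempala, Vigoda (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. *JACM*.
- Steinke, Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*.
- Wang, Fienberg, Smola (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*.
- Xu, Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
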